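# Sharp Minimax Signal Detection in Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax separation rate for detecting a sparse additive signal is known up to constant factors for every reproducing kernel Hilbert space. We determine its exact constant as the dimension $p$ grows, with no restriction on the sparsity $s$, the sample size, or the kernel. For $s\ll\sqrt p$ the answer is given by separable convex programs, and it holds nonasymptotically with a remainder that is optimal up to a logarithm. For $s\gtrsim\sqrt p$ it is given by a variational problem over priors for a single component. New detection boundaries appear when $\log(p/s^2)$ is comparable to the effective dimension of the kernel. In the sparse regime, under a mild condition, one Higher Criticism test attains the constant without knowing the sparsity or the eigenvalues.

## 1 Introduction

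Sparse additive models describe a function of many variables as a sum of a few univariate functions. They allow nonlinear effects while remaining tractable in high dimension. We work in the white noise model
$$dY_x=f(x)\,dx+n^{-1/2}dB_x,\qquad f(x)=\sum_{j\in S}f_j(x_j),\qquad x\in[0,1]^p,$$
where $S$ is unknown, $|S|\le s$, and each $f_j$ lies in the unit ball of a reproducing kernel Hilbert space $\mathcal H$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Estimation rates are given in [17]. Our subject is testing $f=0$ against $\|f\|_2\ge\varepsilon$.

Ingster and Lepski [11] found testing rates for Sobolev components. Kotekal and Gao [14] proved that for every $\mathcal H,p,s,n$ the squared minimax separation is of order
$$s\wedge\Big(\frac sn\log\Big(1+\frac p{s^2}\Big)+s\Gamma_{\mathcal H}\Big),\qquad \Gamma_{\mathcal H}=\max_{\nu\in\mathbb N}\Big\{\mu_\nu\wedge\frac{\sqrt{\nu\log(1+p/s^2)}}n\Big\}.\tag{1}$$
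Abdalla, Paouris and Vershynin [1] and Zheng and Wang [18] have since described Gaussian detection radii for general sets of alternatives, also up to constant factors.

Much less is known about constants. The closest result is due to Gayraud and Ingster [9]. They obtain the sharp boundary for Sobolev balls of smoothness $\alpha$, assuming $s=p^{1-\beta}$ with fixed $\beta\in(1/2,1)$ and $\log p=o(n^{1/(2\alpha+1)})$. For $\beta\le1/2$ they obtain rates. Section 5.2 of [14] asks for the constant for a general $\mathcal H$, asks whether the analogue of this growth condition is essential, and suggests that a Higher Criticism test should be optimal. The boundaries for sparse mixtures in [4, 13] do not answer these questions, since they take the signal distribution as given.

We make three contributions. First, Theorem 1 replaces (1) by an asymptotic equality for all $\mathcal H$, $s$ and $n$. This includes bounded $s$ and the transition $s\asymp\sqrt p$. Second, we show that a sharp, sparsity-dependent boundary exists without the growth condition, and that it can differ in shape from the classical boundary of [6, 10]. Finally, Theorem 2 gives a Higher Criticism test that is sharp simultaneously over sparsities and eigenvalue sequences.

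### 1.1 Notation

The letters $c,C$ denote positive universal constants. We write $a\sim b$ for $a/b\to1$, and $\Phi$ for the standard normal distribution function. The error level $\eta\in(0,1)$ is fixed. In limits, $s$, $n$ and $\mathcal H$ may all vary with $p$. Set
$$L=\log\frac p{s^2},\qquad z=2\Phi^{-1}(1-\eta/2),\qquad \tau=\frac{z\sqrt p}{s},\qquad \ell^\circ=\log(1+\tau^2).$$

### 1.2 Setup

#### 1.2.1 Parameter space

As in [14], the components are centered, $n\ge1$, $\mu_1=1$ and $\mu_k\downarrow0$. Let $\mathcal F_s$ be the resulting class of signals and $(\psi_k)$ the eigenfunctions. By sufficiency and rescaling, we observe independent variables
$$X_{k,j}\sim N(\theta_{k,j},1),\qquad \theta_{k,j}=\sqrt n\,\langle f_j,\psi_k\rangle_{L^2}.$$
Put $a_k=n\mu_k$ and
$$\mathcal V=\Big\{v\ge0:\sum_kv_k/a_k\le1\Big\},\qquad \mathcal E=\{\theta:(\theta_k^2)_k\in\mathcal V\},$$
where $v_k=0$ if $a_k=0$. Then $f\in\mathcal F_s$ means that $\Theta=(\theta_{k,j})$ has at most $s$ nonzero columns, each in $\mathcal E$. We call a squared norm an *energy*, so $\Theta$ has energy $n\|f\|_2^2$. The $j$th column of data is $X_j$.

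#### 1.2.2 Problem

The minimax risk and separation radius are
$$R(\varepsilon)=\inf_\varphi\Big\{P_0\{\varphi=1\}+\sup_{f\in\mathcal F_s,\ \|f\|_2\ge\varepsilon}P_f\{\varphi=0\}\Big\},\qquad \varepsilon^*=\inf\{\varepsilon:R(\varepsilon)\le\eta\}.$$
A supremum over an empty alternative is zero.

## 2 Sharp minimax rates

### 2.1 A naive ansatz

Two classical problems suggest an answer. Sharp detection of one smooth function [7, 12] is governed by
$$W(\ell)=\sup\Big\{\sum_kv_k:\ v\in\mathcal V,\ \tfrac12\sum_kv_k^2\le\ell\Big\}.$$
Sparse normal means [6, 10] suggest measuring the cost of the unknown support by
$$\mathcal L=\begin{cases}\ell^\circ,&s\ge p^{1/4},\\ 2(\sqrt{\log p}-\sqrt{\log s})^2,&s<p^{1/4}.\end{cases}$$
One might expect $n(\varepsilon^*)^2/s$ to be $W(\mathcal L)$ when the term $s\Gamma_{\mathcal H}$ dominates the sum in (1), and $n\wedge\mathcal L$ when the other term dominates. Corollary 1 confirms both guesses. When the two terms are comparable, neither is correct in general, and even the elbow at $s=p^{1/4}$ moves.

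### 2.2 Preliminaries

**Definition 1.** For $u\in[0,1/2]$, $v\ge0$ and $w\in[0,1)$, let
$$j_u(v,w)=\frac12\Big\{\frac{wv}{1-uw}+\log(1-w)-\frac{\log(1-uw)}u\Big\},\qquad J_u(v)=\max_wj_u(v,w),$$
with $u=0$ understood by continuity. Set $\ell_u=\log p-u^{-1}\log s$ and
$$G_u(\ell)=\sup\Big\{\sum_kv_k:\ v\in\mathcal V,\ \sum_kJ_u(v_k)\le\ell\Big\},\qquad G=\sup_{0<u\le1/2,\ \ell_u\ge0}G_u(\ell_u).$$

The function $J_u$ is convex, and its maximizing $w$ solves a quadratic equation. In particular $J_0(v)=\frac12(v-\log(1+v))$. Note that $\ell_u\le\ell_{1/2}=L$ and $G\le n$. Throughout, $\kappa=1-u$.

**Definition 2.** For a prior $\pi$ on one column, let $\Lambda_\pi$ be the likelihood ratio of the corresponding mixture to the null. Put
$$\chi(\pi)^2=E_0(\Lambda_\pi-1)^2=\iint e^{\langle\theta,\theta'\rangle}\pi(d\theta)\pi(d\theta')-1,$$
$$\Psi(\ell)=\sup\big\{E_\pi\|\theta\|^2:\ \pi(\mathcal E)=1,\ \log(1+\chi(\pi)^2)\le\ell\big\}.$$

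Optimizing this Hilbert norm over priors is the approach of Ingster and Suslina [12]. The three programs are related as follows.

**Lemma 1.** *For $\ell\ge0$, $\epsilon\in(0,1]$ and $t\ge1$,*
$$W(\ell)\le\Psi(\ell)\le G_{1/2}(\ell),\qquad W(2\kappa\ell)\le G_u(\ell)\le(1+\epsilon)W(2\kappa\ell)+8\ell/\epsilon.$$
*Moreover, $W(t\ell)\le\sqrt t\,W(\ell)$ and $W(\ell)\ge1\wedge\sqrt{2\ell}$.*

We can now state the main result.

**Theorem 1.** *Let $\mathcal H$ and $n$ be arbitrary.*

*(i) There is $L_\eta$, depending only on $\eta$, such that $L\ge L_\eta$ implies*
$$\Big|\frac{n(\varepsilon^*)^2}{sG}-1\Big|\le C\,\frac{\log L}{\sqrt L}.$$

*(ii) If $p\to\infty$ and $p/s^2=O(1)$, then $n(\varepsilon^*)^2\sim s\Psi(\ell^\circ)$. If also $p/s^2\to0$, then $n(\varepsilon^*)^2\sim sW(z^2p/s^2)$.*

Every sequence with $p\to\infty$ has a subsequence on which either $L\to\infty$ or $p/s^2=O(1)$, so no regime is omitted. The theorem follows from Lemma 1 and Propositions 1–4 below.

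**Corollary 1.** *Let $p\to\infty$.*

*(a) If $\log(1+p/s^2)=o(n\Gamma_{\mathcal H})$, then $n(\varepsilon^*)^2\sim sW(\mathcal L)$.*

*(b) If $n\Gamma_{\mathcal H}=o(\log(1+p/s^2))$, then $n(\varepsilon^*)^2\sim s(n\wedge\mathcal L)$.*

Part (a) gives the constant under the condition proposed in [14].

### 2.3 Lower bound

**Proposition 1 (Sparse).** *If $L\ge C$ and $n\varepsilon^2\le(1-5L^{-1/2}\log L)\,sG$, then $R(\varepsilon)\ge1-1/L$.*

**Proposition 2 (Dense).** *Fix $\epsilon>0$. Let $p\to\infty$ with $p/s^2=O(1)$. If $n\varepsilon^2\le(1-\epsilon)s\Psi(\ell^\circ)$, then eventually $R(\varepsilon)>\eta$.*

The priors of [9, 14] attach random signs to a fixed sequence. For Proposition 1 we instead condition a Gaussian prior on three quadratic forms. The quantity $\sum_kJ_u(v_k)$ then bounds the Rényi divergence of order $1/\kappa$, up to a small error.

### 2.4 Upper bound

#### 2.4.1 Higher Criticism in the sparse regime

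For $\delta\in(0,1)$, the *$\delta$-blocks* are the nonempty sets $\mathbb N\cap[(1+\delta)^i,(1+\delta)^{i+1})$, $i\ge0$. Such blocks are familiar from adaptive estimation [5].

Given integers $M\ge3$ and $h\ge1$, take $\delta=M^{-1/2}\log M$. Let $H$ be the union of the blocks with $\min B<h$. Let $\mathcal B$ consist of $H$, if it is nonempty, and the blocks with $h\le\min B\le hM^6$. For one column $y$, define
$$S(y)=\sum_{B\in\mathcal B}|B|\,J_0\Big(\Big(\frac{\|y_B\|^2}{|B|}-1\Big)_+\Big),\qquad U_{M,h}=(1-\delta)S-|\mathcal B|\log\frac1\delta.$$

Call $U$ a *score* if it is a coordinatewise nondecreasing function of $(|y_k|)_k$ and $E_0e^U\le1$. Chernoff's bound gives $P\{\chi^2_m\ge m(1+v)\}\le e^{-mJ_0(v)}$. Under the null, the independent summands of $S$ are therefore dominated by standard exponential variables, so $U_{M,h}$ is a score. We use the following version of Higher Criticism [6]:
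$$\mathrm{HC}(U)=\sup_{x\in\mathbb N}\frac{\#\{j:U(X_j)\ge x\}-pP_0\{U\ge x\}}{x\sqrt{pe^{-x}}}.$$

**Proposition 3 (Sparse).** *Let $L\ge L_\eta$ and $M=\lceil L\rceil$. Let $h$ be the largest power of two not exceeding $1\vee(G^2/M^4)$. Let $U$ be a score with $U\ge U_{M,h}-D$, where $0\le D\le cL$. The test rejecting when $\mathrm{HC}(U)>2/\sqrt\eta$ has Type I error at most $\eta/2$. Its Type II error is at most $\eta/2$ at every $f\in\mathcal F_s$ with*
$$n\|f\|_2^2\ge\Big(1+C\frac{\log L}{\sqrt L}+C\frac DL\Big)sG.$$

Theorem 1 uses $U=U_{M,h}$ and $D=0$.

#### 2.4.2 Sum tests in the dense regime

**Proposition 4 (Dense).** *Fix $\epsilon>0$. Let $p\to\infty$ with $p/s^2=O(1)$. If $n\varepsilon^2\ge(1+\epsilon)s\Psi(\ell^\circ)$, then eventually $R(\varepsilon)<\eta$.*

When $s\gg\sqrt p$, a weighted $\chi^2$ test as in [7, 9] suffices. When $s\asymp\sqrt p$, we sum a smoothed least favorable likelihood ratio over the columns. Two auxiliary tests handle signals for which that sum might fail to concentrate.

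### 2.5 Special cases

In these examples $p\to\infty$.

#### 2.5.1 Sobolev

Let $\mu_k=k^{-2\alpha}$ and suppose $\mathcal L=o(n^{1/(2\alpha+1)})$. The optimizer of $W(\mathcal L)$ is proportional to $(1-(k/N)^{2\alpha})_+$, with $N^{4\alpha+1}\sim(2\alpha+1)(4\alpha+1)n^2/\mathcal L$. Hence
$$(\varepsilon^*)^2\sim(4\alpha+1)\,s\,\Big(\frac{\mathcal L}{(2\alpha+1)(4\alpha+1)n^2}\Big)^{2\alpha/(4\alpha+1)}.$$
This extends the boundary of [9] to all $1\le s\le p$. If $\mathcal L\gg n^{1/(2\alpha+1)}$, then $(\varepsilon^*)^2\sim s(1\wedge\mathcal L/n)$. Theorem 1 covers the range in between.

#### 2.5.2 Finite dimension

Let $\mu_1=\dots=\mu_m=1$ and $\mu_{m+1}=0$. Suppose $m/\log p\to\gamma\in(0,\infty)$, $\log p=o(n)$, and $s=p^{1-\beta+o(1)}$ with $\beta\in(1/2,1)$. By convexity the optimal profile is flat. Thus $n(\varepsilon^*)^2\sim smv$, where $v$ solves
$$\max_{0\le u\le1/2}u\,(1-\gamma J_u(v))=1-\beta.$$
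The function $u\mapsto uJ_u(v)$ is convex, with derivative $J_0(w/(1-w))$ at the maximizing $w$. At $u=1/2$, writing $2v=\sinh\phi$ gives $1-w=e^{-\phi}$. So the maximizer leaves $u=1/2$ at
$$\beta_c=\frac12+\frac{\cosh\phi-1-2\log\cosh(\phi/2)}{2(e^\phi-1-\phi)},\qquad\text{where }\gamma(e^\phi-1-\phi)=2,\ \phi>0.$$
Differentiation shows that $e^{-\phi}-1+\phi<4\log\cosh(\phi/2)$, which is equivalent to $\beta_c<3/4$. The elbow is therefore never at its classical position. For example, $\gamma\approx2.78$ gives $\beta_c\approx0.711$.

#### 2.5.3 Exponential decay

Let $\mu_k=e^{-b(k^\gamma-1)}$ with fixed $b,\gamma>0$, and put $m=(b^{-1}\log(n/\sqrt{\mathcal L}))^{1/\gamma}$. For every $N$,
$$a_N\wedge\sqrt{2N\ell}\le W(\ell)\le a_N+\sqrt{2N\ell}.$$
If $m\to\infty$ and $\mathcal L=o(m)$, taking $N\sim(1\pm\epsilon)m$ yields $n(\varepsilon^*)^2\sim s\sqrt{2m\mathcal L}$.

## 3 Adaptation to both sparsity and smoothness

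The score $U_{M,h}$ depends on $s$ and $(\mu_k)$ only through two integers, so we can scan over them. Define
$$U^*=\max_{M,h}\{U_{M,h}-2\log M\}-\log(1+2\log_2n),$$
where $3\le M\le3+\log p$ and $h\le n^2$ is a power of two. This statistic requires only $p$, $n$ and the ordered basis $(\psi_k)$.

**Theorem 2.** *The test rejecting when $\mathrm{HC}(U^*)>2/\sqrt\eta$ has Type I error at most $\eta/2$. For every eigenvalue sequence and every $s$ with $L\ge L_\eta\vee C\log\log(3n)$, its Type II error is at most $\eta/2$ at every $f\in\mathcal F_s$ with*
$$n\|f\|_2^2\ge\Big(1+C\frac{\log L}{\sqrt L}+C\frac{\log\log(3n)}L\Big)sG.$$

Thus adaptation does not affect the constant when $\log\log(3n)=o(L)$.

## 4 Discussion

The remainder in Theorem 1(i) is optimal up to the factor $\log L$. For $s=1$, $\mu_2=0$ and $n\gg\log p$, it is classical that $\sqrt n\,\varepsilon^*=\sqrt{2\log p}+\Phi^{-1}(1-\eta)+o(1)$ [3, 12]. No formula free of $\eta$ can therefore have relative error $o(L^{-1/2})$.

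Part (ii) has no explicit remainder, and $\Psi$ is not available in closed form in general. We also leave open the sharp cost of adaptation outside the range $\log\log(3n)=o(L)$.

## 5 Proofs

Lemmas 2–4 and the cited inequalities are in the appendix. We use the bounds on $J_u$ in Lemma 2 freely. Lemma 1 has two consequences:
$$\tau\to0\ \Longrightarrow\ \Psi(\ell^\circ)\sim W(\ell^\circ)\sim W(\tau^2),\tag{2}$$
$$\tau\asymp1\ \Longrightarrow\ G_u(\ell)=O\big((1+\ell)\Psi(\ell^\circ)\big)\text{ uniformly in }u,\ell.\tag{3}$$

We also use *monotonicity*. The variables $|X_{k,j}|$ are independent and stochastically increasing in $|\theta_{k,j}|$. So if a test is nondecreasing in each $|X_{k,j}|$, shrinking entries of $\Theta$ can only lower its power.

### 5.1 Minimax upper bounds

#### 5.1.1 Sparse

*Proof of Proposition 3.* Since $P_0\{U\ge x\}\le e^{-x}$, Chebyshev's inequality bounds the Type I error by $\sum_x\eta/(4x^2)\le\eta/2$. We show that the power tends to one uniformly as $M\to\infty$.

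**Step 1: the information in one column.** For a column $\theta$, put
$$v_B=\|\theta_B\|^2/|B|,\qquad F(u)=\sum_{B\in\mathcal B}|B|J_u(v_B).$$
We claim that if $\theta\in\mathcal E$ and $\|\theta\|^2\ge\lambda(1+2\delta)G$ with $\lambda\ge1$, then
$$F(u)\ge\lambda(\ell_u-1)\qquad\text{for all }u\in(0,1/2].\tag{4}$$
We may assume $\ell_u>0$. By convexity and $J_u(0)=0$, it suffices to treat $\lambda=1$ and $\|\theta\|^2=(1+2\delta)G$.

Suppose $e=\|\theta_H\|^2\ge\delta G$. Then $h>1$, so $G\ge M^2$ and $|H|\le2h\le2G^2/M^4$. The contribution of $H$ is at least
$$\frac{e^2}{4(|H|+e)}\ge\frac18\min\Big(\delta M^2,\frac{\delta^2M^4}2\Big)\ge L.$$

Otherwise, set $\theta_H$ to zero and average the squared entries within each $\delta$-block. The resulting profile lies in the set $\mathcal V^+$ of Lemma 3 and has sum greater than $(1+\delta)G$. By that lemma, the sum of $|B|J_u(v_B)$ over all blocks outside $H$ exceeds $\ell_u$. Blocks with $\min B>hM^6$ have size at least $\delta hM^6/4\ge\delta M^2G^2/8$. Together they contribute at most $\sum_B\|\theta_B\|^4/(2|B|)\le36/(\delta M^2)\le1$. This proves (4).

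**Step 2: selecting columns.** As $|\mathcal B|\le C\delta^{-1}\log M$, we have $|\mathcal B|\log(1/\delta)\le C_0\delta M$ for a universal $C_0$. Set
$$K_1=33+C_0+\frac D{\delta M},\qquad K=5(K_1+80).$$
For small $c$ and large $M$, we have $K\delta\le1$. With a suitable $C$ in the statement, $\Theta$ has energy at least $(1+2\delta)(1+2K\delta)sG$.

Order the column energies and use $\sum_{i\le s}\sqrt{s/i}\le2s$. For some $i\le s$, there are $i$ columns with energy at least $\lambda(1+2\delta)G$, where
$$r=\sqrt{s/i},\qquad\lambda=1+K\delta r\le2r.$$
By monotonicity, set all other columns to zero. If a selected column has $F(0)>\lambda L$, shrink it until $F(0)=\lambda L$. This preserves (4), since $F(u)\ge F(0)$.

Write $\Delta=r\delta M$. From $F(0)\ge F(1/2)/4\ge\lambda(L-1)/4$ we obtain
$$K\Delta/5\le F(0)\le2rM,\qquad F(u)\ge\lambda^{-1}F(u)+(1-\lambda^{-1})F(0)\ge\ell_u+K\Delta/5.$$
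Since $\log s=\log i+2\log r$ and $2\delta^{-1}\log r\le\Delta$, it follows that
$$F(u)\ge\log p-u^{-1}\log i+(K_1+79)\Delta\qquad\text{for }u\in[\delta,1/2].\tag{5}$$

**Step 3: change of measure.** Fix a selected column and $u\in[0,1/2]$. Let $w_k=w_B$ for $k\in B\in\mathcal B$, where $w_B$ maximizes $j_u(v_B,\cdot)$, and let $w_k=0$ elsewhere. Put $Z=\log q_w(X)$, with $q_w$ as in (10). Then $Z\le S(X)$ and $E_\theta e^{uZ}=e^{uF(u)}$.

Under $d\widetilde P=e^{uZ-uF(u)}dP_\theta$, the coordinates are independent normal variables with means $\theta_k/(1-uw_k)$ and variances $1/(1-uw_k)\le2$. By (8), $\widetilde E\|X_B\|^2=|B|/(1-w_B)$. Therefore
$$A(u):=\widetilde EZ=\sum_B|B|J_0\Big(\frac{w_B}{1-w_B}\Big),\qquad \widetilde{\operatorname{Var}}\,Z\le2\sum_B\frac{|B|w_B^2}{1-w_B}\le8A(u).$$
Equation (8) also gives $v_B\le w_B/(1-w_B)\le v_B/\kappa^2$. Hence
$$F(0)\le A(u)\le\kappa^{-4}F(0)\le(1+30u)F(0)\le32rM.$$

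The event $|Z-A(u)|\le\Delta$ thus has $\widetilde P$-probability at least $1-256/\log^2M$. On this event,
$$U\ge(1-\delta)(A(u)-\Delta)-C_0\delta M-D\ge A(u)-K_1\Delta.$$
Define $b(u)=u(A(u)-F(u)+2\Delta)$. Changing measure back gives
$$P_\theta\{U\ge A(u)-K_1\Delta\}\ge\Big(1-\frac{256}{\log^2M}\Big)e^{u\Delta-b(u)}.\tag{6}$$
The function $b$ is continuous, and $b(\delta)\le\delta(30\delta F(0)+2\Delta)\le62\delta\Delta$.

**Step 4: the case $\log i\le62\delta\Delta$.** We have $F(\delta)-F(0)\le6\delta F(0)\le12\Delta$. By (5),
$$A(0)=F(0)\ge\log p+(K_1+5)\Delta.$$
Take $x=\lceil\log p+\Delta\rceil\le2rM$. By (6) with $u=0$, a selected column has $U\ge x$ with probability tending to one. In that event $\mathrm{HC}(U)\ge(1-e^{-\Delta})e^{\Delta/2}/(2rM)$, which diverges uniformly in $r\ge1$.

**Step 5: the case $\log i>62\delta\Delta$.** For each selected column, take the largest $u\in[\delta,1/2]$ with $b(u)\le\log i$, and put $d=\log i-b(u)\ge0$. Either $d=0$ or $u=1/2$, so $d/u=2d$. Let $x=\lfloor A(u)-K_1\Delta\rfloor$, which lies in $[1,32rM]$. From $A(u)=F(u)+b(u)/u-2\Delta$ and (5), we get $x\ge\log p-2d$. Then (6) gives
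$$i\,P_\theta\{U\ge x\}\ge\tfrac12e^{\delta\Delta+d}\ge\tfrac12e^{\delta\Delta}(1\vee\sigma),\qquad\sigma=\sqrt{pe^{-x}}.$$

At least $i/(32rM)$ selected columns share one value of $x$. Set the others to zero. The expected number $m$ of exceedances among the retained columns satisfies
$$m\ge\frac{e^{r\log^2M}}{64rM}(1\vee\sigma).$$
The numerator of $\mathrm{HC}(U)$ at $x$ has mean at least $m-se^{-x}\ge m-\sigma$ and variance at most $m+\sigma^2$. It exceeds $m/2$ with probability tending to one. Finally, $m/(2x\sigma)\to\infty$ uniformly in $r\ge1$. ∎

#### 5.1.2 Dense

*Proof of Proposition 4.* Passing to subsequences, assume that $\tau$ converges. Fix a small $\delta>0$, depending only on $\epsilon$. Define $\eta'>0$ by
$$\Phi(-z/2)+\Phi(-z/2-\delta z)=\eta-4\eta'.$$

**Case 1: $\tau\to0$.** Write $W=W(\tau^2)$. By (2), it suffices to detect energy at least $(1+2\delta)sW$. Choose $N$ with $a_{N+1}\le\delta W$. The profile $v_k=s^{-1}\sum_j\theta_{k,j}^2$, $k\le N$, belongs to the compact convex set
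$$\mathcal K=\Big\{v\in\mathcal V\cap\mathbb R^N:\sum_kv_k\ge(1+\delta)W\Big\}.$$
If $\mathcal K$ is empty, so is the alternative. Otherwise let $v^*$ be its point of least Euclidean norm and put $\omega=v^*/\|v^*\|$. Scaling and the definition of $W$ give $\|v^*\|\ge(1+\delta)\sqrt2\,\tau$. Convexity gives $\langle\omega,v\rangle\ge\|v^*\|$ on $\mathcal K$.

Reject when $T=(2p)^{-1/2}\sum_{j,k}\omega_k(X_{k,j}^2-1)>z/2$. Under the null, $T$ converges to $N(0,1)$, since the column sums have bounded fourth moments. Under the alternative, $T$ is the sum of its null version, a mean $m\ge(1+\delta)z$, and a centered term of variance at most $4m/\sqrt{2p}=o(m^2)$. The risk is at most $\eta-4\eta'+o(1)$.

**Case 2: $\tau$ has a positive limit.** Now $s\asymp\sqrt p$, and $\Psi=\Psi(\ell^\circ)$ is bounded away from zero. It suffices to detect energy at least $((1+\delta)^3+3\delta)s\Psi$. We reject when any of three tests rejects. Let $K$ be a large fixed number.

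The first test is that of Proposition 3, with level $\eta'$ and sparsity $s_1=\lceil s/K\rceil$. Here $\log(p/s_1^2)=2\log K+O(1)$. By (3), this test needs energy only $O(s\Psi K^{-1}\log K)$. By monotonicity, for large $K$ it detects every $\Theta$ whose $s_1$ largest columns have total energy at least $\delta s\Psi$.

The second test uses $h=\lfloor\Psi^2/K\rfloor$ and rejects when $\sum_j\sum_{k\le h}(X_{k,j}^2-1)>\delta s\Psi/2$. If the first $h$ rows have energy $m$, this statistic has mean $m$ and variance $2ph+4m$, where $2ph=O(s^2\Psi^2/K)$. For large $K$ and $p$, it detects $m\ge\delta s\Psi$ with both errors at most $\eta'$.

For the third test, choose the last index $N$ of a $\delta$-block so that $a_{N+1}\le\delta\Psi$. With $\mathcal E^+$ as in Lemma 3, let $\mathcal K$ be the set of priors on $\mathcal E^+\cap\mathbb R^N$ with mean energy at least $(1+\delta)^2\Psi$. Omit the test if $\mathcal K$ is empty.

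Every $\pi\in\mathcal K$ has $\chi(\pi)\ge(1+\delta)\tau$. Otherwise, mixing $\pi$ with a point mass at zero would contradict $\Psi^+\le(1+\delta)\Psi$. By compactness and convexity, $\chi$ has a minimizer $\pi^*$ on $\mathcal K$ that is invariant under orthogonal maps within each block. The function $g=(\Lambda_{\pi^*}-1)/\chi(\pi^*)$ satisfies the projection inequality
$$\int E_\theta g\,\pi(d\theta)\ge\chi(\pi^*)\ge(1+\delta)\tau\qquad\text{for all }\pi\in\mathcal K.\tag{7}$$

Let $\rho=(1+\delta)^{-1/2}$, write $\rho\pi^*$ for the law of $\rho\theta$, and put $g_\rho=(\Lambda_{\rho\pi^*}-1)/\chi(\pi^*)$. Then $E_\theta g_\rho=E_{\rho\theta}g$, and (11) gives $E_0|g_\rho|^{2+\delta}\le1$. By sign symmetry, $g_\rho$ is nondecreasing in each $|y_k|$. The third test rejects when
$$T=p^{-1/2}\sum_jg_\rho(X_j)>z/2.$$
Along a subsequence, Lyapunov's theorem gives the null limit $N(0,\sigma^2)$ with $0\le\sigma\le1$.

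Consider $\Theta$ covered by neither of the first two tests. Set to zero its $s_1$ largest columns, its first $h$ rows, and its rows beyond $N$. This can only lower the power of $T$, and it leaves energy at least $(1+\delta)^3s\Psi$. Let $I$ be a set of $s$ columns containing the support. The empirical law of $(\rho\Theta_j)_{j\in I}$ belongs to $\mathcal K$. So $\mathcal K$ is nonempty, and (7) gives $ET\ge(1+\delta)z$.

It remains to control the fluctuations over $I$. Each remaining column $\theta$ has energy at most $K\Psi$. Each block meeting its support has size at least $\delta\Psi^2/(4K)$. Let $\bar\pi$ be the uniform law on the orbit of $\theta$ under orthogonal maps within blocks. A coordinate of a uniform unit vector in $\mathbb R^m$ is subgaussian with variance proxy $1/m$, so
$$\log E_0\Lambda_{\bar\pi}^2\le\sum_B\frac{\|\theta_B\|^4}{2|B|}\le\frac{2K^3}\delta.$$
Invariance and Cauchy–Schwarz yield
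$$E_\theta|g_\rho|^{1+\delta/2}=E_0\big[\Lambda_{\bar\pi}|g_\rho|^{1+\delta/2}\big]\le e^{K^3/\delta}.$$
By (12), the centered sum over $I$ is $o_P(s)=o_P(\sqrt p)$, uniformly in $\Theta$. The other $p-s\sim p$ columns contribute the limit $N(0,\sigma^2)$. The combined risk is therefore at most $\eta-4\eta'+3\eta'+o(1)$. ∎

### 5.2 Minimax lower bounds

*Proof of Proposition 1.* Let $\delta=L^{-1/2}\log L$.

**Step 1: choosing a profile.** Choose $u$ and a finitely supported $v\in\mathcal V$ with $\sum_kJ_u(v_k)\le\ell_u$ and $\sum_kv_k\ge(1-\delta)G$. By rearrangement, $v$ may be taken nonincreasing.

If $\ell_u<L/4$, replace $u$ by $1/2$. The constraint still holds because $J_{1/2}\le4J_u$. If now $u<\delta$, replace $u$ by $\delta$. This does not decrease $\ell_u$, and it multiplies $J_u$ by at most $(1-\delta)^{-2}$. Finally, multiply $v$ by $(1-\delta)^3$. We arrive at $u\ge\delta$, $L/4\le\ell_u\le L$, and
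$$\sum_kJ_u(v_k)\le(1-\delta)\ell_u,\qquad\sum_k\frac{v_k}{a_k}\le1-\delta,\qquad\sum_kv_k\ge(1-\delta)^4G.$$

**Step 2: the prior for one column.** For $i\ge1$ put $\tilde v_{2i}=\tilde v_{2i+1}=v_{2i+2}$. Draw independent $\theta_k\sim N(0,\tilde v_k)$ for $k\ge2$, and fix $\theta_1\ge0$ by
$$\theta_1^2=v_1+v_2+\sum_{i\ge1}(v_{2i+1}-v_{2i+2}).$$
For $k\ge2$, let $w_k$ maximize $j_u(\tilde v_k,\cdot)$ and set $c_k=uw_k/(1-uw_k)=2uJ_u'(\tilde v_k)$. Put $w_1=0$. The nonzero variables $R_i=\theta_{2i}^2+\theta_{2i+1}^2$ are independent and exponential. Define
$$Q_1=\sum_iR_i,\qquad Q_2=\sum_iR_i/a_{2i+1},\qquad Q_3=\sum_ic_{2i}R_i.$$
The construction moves mass only toward smaller indices, so
$$\theta_1^2+EQ_1=\sum_kv_k,\qquad\theta_1^2/a_1+EQ_2\le1-\delta.$$

Let $\Omega$ be the event that $|Q_l-EQ_l|\le EQ_l/L$ for $l=1,2,3$. Lemma 4 gives $P(\Omega)\ge1/(14L^3)$, which is trivially true if all $R_i$ vanish. Let $\pi$ be the law of $\theta$ given $\Omega$. It is supported on $\mathcal E\cap\{\|\theta\|^2\ge(1-5\delta)G\}$.

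**Step 3: its likelihood ratio.** We have $\frac12EQ_3=u\sum_{k\ge2}\tilde v_kJ_u'(\tilde v_k)\le4L$. Hence
$$1_\Omega\le\exp\Big\{4+\frac12\sum_{k\ge2}c_k(\tilde v_k-\theta_k^2)\Big\}.$$
By (8), $1+\tilde v_k(1+c_k)=(1-uw_k)/(1-w_k)$. A Gaussian integral then gives
$$E\exp\Big\{\theta_ky-\frac{\theta_k^2}2+\frac{c_k(\tilde v_k-\theta_k^2)}2\Big\}=e^{uJ_u(\tilde v_k)}\big(\sqrt{1-w_k}\,e^{w_ky^2/2}\big)^\kappa.$$
Consequently
$$\Lambda_\pi(y)\le14e^4L^3\exp\Big\{\theta_1y_1-\frac{\theta_1^2}2+u\sum_{k\ge2}J_u(\tilde v_k)\Big\}\,q_w(y)^\kappa.$$
Take the $L^t(P_0)$ norm with $t=1/\kappa\in(1,2]$. Since $E_0q_w=1$,
$$\log\|\Lambda_\pi\|_t\le C\log L+u\Big\{\frac{\theta_1^2}{2\kappa}+\sum_{k\ge2}J_u(\tilde v_k)\Big\}.$$

By (9), the function $d(v)=v/(2\kappa)-J_u(v)$ is nondecreasing and lies between $0$ and $\log(1+v)$. The expression in braces equals
$$\sum_kJ_u(v_k)+\sum_kd(v_k)-2\sum_{i\ge1}d(v_{2i+2})\le\sum_kJ_u(v_k)+3\log(1+v_1),$$
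because $v$ is nonincreasing. Also $v_1\le8L$. Since $sp^{-u}=e^{-u\ell_u}$, we conclude that
$$\log\big(sp^{-u}\|\Lambda_\pi\|_t\big)\le C\log L-u\delta\ell_u\le C\log L-\tfrac14\log^2L.$$

**Step 4: planting the columns.** Take $s$ disjoint groups of $m=\lfloor p/s\rfloor$ columns. Independently in each group, choose one column uniformly and draw it from $\pi$. This prior is supported on the alternative. Its likelihood ratio is a product of $s$ independent copies of $\bar\Lambda=m^{-1}\sum_{j\le m}\Lambda_\pi(X_j)$.

Squared Hellinger distance is subadditive over products. Moreover, $(\sqrt y-1)^2\le|y-1|^t\le y^t+1$ for $y\ge0$. Together with (12), these facts bound the total variation distance by
$$d_{TV}^2\le sE_0|\bar\Lambda-1|^t\le4sm^{1-t}\|\Lambda_\pi\|_t^t\le8\big(sp^{-u}\|\Lambda_\pi\|_t\big)^t\le L^{-2}$$
for large $L$. The result follows from $R(\varepsilon)\ge1-d_{TV}$. ∎

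*Proof of Proposition 2.* Again assume that $\tau$ converges, fix a small $\delta>0$, and write $\Psi=\Psi(\ell^\circ)$. We first find a finite dimensional prior $\pi$ on $\mathcal E$ with
$$\chi(\pi)\le\tau,\qquad E_\pi\|\theta\|^2\ge(1-\delta)\Psi,\qquad E_\pi\|\theta\|^4=O(\Psi^2).$$

If $\tau\to0$, attach independent signs to $(\sqrt{v_k})$ for a near optimizer $v$ of $W(\ell^\circ)$, and use (2).

Otherwise, project a near optimizer of $\Psi$ onto sufficiently many coordinates. Projection does not increase $\chi$. Conditioning $\pi$ on $\Omega_t=\{\|\theta\|^2>t\Psi\}$ multiplies $\Lambda_\pi$ by at most $1/\pi(\Omega_t)$. Lemma 1 and (3) give
$$t\Psi\le G_{1/2}\big(\ell^\circ-2\log\pi(\Omega_t)\big)=O\big((1-\log\pi(\Omega_t))\Psi\big).$$
So $\|\theta\|^2/\Psi$ has uniformly exponential tails, and the fourth moment bound follows.

Let $\rho=(1+\delta)^{-1/2}$. Independently draw each column from $\rho\pi$ with probability $(1-\delta)s/p$, and set it to zero otherwise. Since $s\to\infty$, Chebyshev's inequality shows that, with probability tending to one, at most $s$ columns are nonzero and the energy is at least $(1-\delta)^4s\Psi$.

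The likelihood ratio is $\prod_j(1+\xi_j)$, where $\xi_j=(1-\delta)(s/p)(\Lambda_{\rho\pi}(X_j)-1)$. Under the null these variables are i.i.d. and centered, and (11) gives $\|\xi_j\|_{2+\delta}\le(1-\delta)z/\sqrt p$. Along a subsequence, $pE_0\xi_1^2\to\sigma^2$ with $\sigma\le(1-\delta)z$. The moment bound implies that $\sum_j\xi_j$ converges to $N(0,\sigma^2)$, and that $\sum_j\xi_j^2\to\sigma^2$ and $\max_j|\xi_j|\to0$ in probability. The log likelihood ratio therefore converges to $N(-\sigma^2/2,\sigma^2)$. Hence
$$R(\varepsilon)\ge E_0\Big[1\wedge\prod_j(1+\xi_j)\Big]-o(1)\longrightarrow2\Phi(-\sigma/2)>\eta.\qquad∎$$

### 5.3 Simplified constants

*Proof of Corollary 1.* Put $\bar L=\log(1+p/s^2)$, so that $\mathcal L\asymp\bar L$. When $L\to\infty$, optimizing at $u=\frac12\wedge\sqrt{\log s/\log p}$ gives $\sup_u2\kappa\ell_u\sim\mathcal L$.

(a) Flat profiles show that $W(\bar L)\ge n\Gamma_{\mathcal H}$. Thus $\mathcal L=o(W(\mathcal L))$. Lemma 1 gives $G\sim W(\mathcal L)$ along subsequences with $L\to\infty$, and $\Psi(\ell^\circ)\sim W(\mathcal L)$ along those with $p/s^2=O(1)$. Apply Theorem 1.

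(b) Since $n\Gamma_{\mathcal H}\ge1\wedge\bar L^{1/2}$, the assumption forces $L\to\infty$. Profiles supported on the first coordinate give $G\ge n\wedge\sup_u2\kappa\ell_u$.

For the reverse bound, fix $\epsilon>0$ and let $\nu=\lceil\epsilon L\rceil$. The assumption gives $a_\nu=o(L)$. For $v$ feasible in $G_u(\ell_u)$, we have $\sum_{k>\nu}v_k\le a_\nu$. By Jensen's inequality, $V=\sum_{k\le\nu}v_k$ satisfies
$$V-\sqrt{\nu V}\le2\nu J_0(V/\nu)\le2\kappa\ell_u.$$
Hence $G\le(1+O(\sqrt\epsilon)+o(1))\mathcal L$. Combine this with $G\le n$ and let $\epsilon\to0$. ∎

### 5.4 Adaptive upper bound

*Proof of Theorem 2.* There are at most $1+2\log_2n$ values of $h$, and $\sum_{M\ge3}M^{-2}\le1$. So $U^*$ is a score. Since $G\le n$, the pair $(M,h)$ of Proposition 3 occurs in the maximum. Apply that proposition with $D=2\log M+\log(1+2\log_2n)$. ∎

## A Properties of $J_u$

**Lemma 2.** *The maximizer $w$ of $j_u(v,\cdot)$ is unique, is continuous in $(u,v)$, and solves*
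$$v=\frac{\kappa w(1-uw)}{1-w}.\tag{8}$$
*The function $J_u$ is convex, with $J_u(0)=0$ and $J_u'(v)=w/(2(1-uw))$. It satisfies*
$$\frac v{1+v}\le2\kappa J_u'(v)\le\min\Big\{1,\ v,\ \frac v{\kappa(1+v)}\Big\},\tag{9}$$
$$\frac{v^2}{4\kappa(1+v)}\le\frac{J_0(v)}\kappa\le J_u(v)\le\min\Big\{\frac v{2\kappa},\ \frac{v^2}{4\kappa},\ \frac{J_0(v)}{\kappa^2}\Big\}.$$
*Moreover, $vJ_u'(v)\le8J_u(v)$, and $J_0(tv)\le t^2J_0(v)$ for $t\ge1$.*

*Proof.* We have
$$2(1-uw)^2\,\partial_wj_u(v,w)=v-\frac{\kappa w(1-uw)}{1-w},$$
and the subtracted term increases from $0$ to $\infty$. This proves the claims about $w$. The function $J_u$ is a maximum of affine functions of $v$, which gives convexity and the formula for $J_u'$.

For $v>0$, the quantity $y=2\kappa J_u'(v)$ satisfies
$$y<1,\qquad v=(1-uw)\frac y{1-y},\qquad\frac yv=\frac{1-w}{(1-uw)^2}\le1.$$
Since $\kappa\le1-uw\le1$, these give (9). The remaining bounds follow by integration, using $J_0(v)=\frac12\int_0^vx(1+x)^{-1}dx$. ∎

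For finitely supported $w\in[0,1)^{\mathbb N}$, Gaussian integration gives
$$q_w(y):=\prod_k\sqrt{1-w_k}\,e^{w_ky_k^2/2},\qquad E_0q_w=1,\qquad\log E_\theta q_w^u=u\sum_kj_u(\theta_k^2,w_k).\tag{10}$$

*Proof of Lemma 1.* Independent signs on $(\sqrt{v_k})$ give $1+\chi^2=\prod_k\cosh v_k\le\exp(\frac12\sum_kv_k^2)$. Hence $W\le\Psi$.

For a prior $\pi$ on $\mathcal E$, the profile $v_k=E_\pi\theta_k^2$ belongs to $\mathcal V$. Cauchy–Schwarz, (10) and Jensen's inequality give
$$\|\Lambda_\pi\|_2\ge E_0\big[\Lambda_\pi q_w^{1/2}\big]\ge\exp\Big\{\frac12\sum_kj_{1/2}(v_k,w_k)\Big\}.$$
Optimizing over $w$ proves $\Psi\le G_{1/2}$.

The last two claims of the lemma follow by scaling and by using only the first coordinate. The bound $J_u(v)\le v^2/(4\kappa)$ gives $W(2\kappa\ell)\le G_u(\ell)$.

Finally, suppose $\sum_kJ_u(v_k)\le\ell$. Coordinates with $v_k>\epsilon$ have $J_u(v_k)\ge\epsilon v_k/8$, so their sum is at most $8\ell/\epsilon$. The others satisfy $\frac12\sum v_k^2\le2\kappa(1+\epsilon)\ell$, so their sum is at most $(1+\epsilon)W(2\kappa\ell)$. ∎

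## B Miscellaneous

**Lemma 3.** *A $\delta$-block containing $k$ has at least $\delta k/4$ elements. Put $a_k^+=a_{\min B}$ for $k$ in the block $B$, and define $\mathcal V^+,\mathcal E^+,G_u^+,\Psi^+$ with $a^+$ in place of $a$. Then*
$$G_u^+(\ell)\le(1+\delta)G_u(\ell),\qquad\Psi^+(\ell)\le(1+\delta)\Psi(\ell).$$

*Proof.* A nonempty set $\mathbb N\cap[y,(1+\delta)y)$ has at least $1\vee(\delta y-1)\ge\delta y/2$ elements, all smaller than $2y$. This proves the first claim.

Let $\xi$ be uniform on $(0,1)$ and put $k(i)=\lceil(1+\delta)(i-\xi)\rceil$. This sequence is strictly increasing, and it contains each positive integer with probability $1/(1+\delta)$. If $k(i)\in B$, then $\min B>k(i)/(1+\delta)>i-1$, so $a_i\ge a^+_{k(i)}$.

Passing to the subsequence $(k(i))_i$ therefore maps $\mathcal V^+$ into $\mathcal V$ and $\mathcal E^+$ into $\mathcal E$. For each $\xi$, it does not increase $\sum_kJ_u(v_k)$, and by data processing it does not increase $\chi(\pi)$. On average it retains a fraction $1/(1+\delta)$ of the objective. ∎

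**Lemma 4.** *Let each coordinate of $Q\in\mathbb R^3$ be a nonnegative linear combination, with mean one, of the same finite family of independent exponential variables. Then for $0<\zeta\le1$,*
$$P\{\|Q-\mathbf 1\|_\infty\le\zeta\}\ge\zeta^3/14.$$

*Proof.* We use the principle that a log-concave density is large at its mean; compare [8]. Let $Z$ be $Q$ plus an independent uniform vector on $[-\zeta,\zeta]^3$. Its density is $g(y)=(2\zeta)^{-3}P\{\|Q-y\|_\infty\le\zeta\}$. This is log-concave, because marginals of log-concave functions are log-concave [16]. Each coordinate of $Z$ has variance at most $4/3$. Jensen's inequality and the Gaussian maximum entropy bound give
$$\log g(\mathbf 1)\ge E\log g(Z)\ge-\tfrac32\log(8\pi e/3).$$
Since $8(8\pi e/3)^{-3/2}>1/14$, the claim follows. ∎

We also use two published inequalities. Nelson's theorem [15] states that the Ornstein–Uhlenbeck operator with correlation $\rho\in(0,1)$ is a contraction from $L^2$ to $L^{1+\rho^{-2}}$ of standard Gaussian measure. It maps $\Lambda_\pi$ to $\Lambda_{\rho\pi}$, so
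$$\|\Lambda_{\rho\pi}-1\|_{1+\rho^{-2}}\le\chi(\pi).\tag{11}$$
The von Bahr–Esseen inequality [2] states that for independent centered variables $\xi_j$ and $1\le t\le2$,
$$E\Big|\sum_j\xi_j\Big|^t\le2\sum_jE|\xi_j|^t.\tag{12}$$
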